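\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Mean-Field Price Formation on Trees with Relative\\
Performance Concerns beyond Exponential Utility}
\author{Claude}
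\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study market-clearing mean-field equilibria on a tree with $d$ stocks and $d+1$ branches per node. Several populations are linked by a network of relative performance concerns and carry bounded, partly unhedgeable liabilities. Fujii proved existence and uniqueness for one stock and exponential utility. We allow all $C^2$ utilities on the real line whose absolute risk aversion is bounded above and away from zero. A determinant condition on the network is shown to be necessary and sufficient for existence for all data with risk tolerance in a given band. Under this condition, the equilibrium is unique if no unhedgeable news arrives before maturity. It is also unique if $\vep\rho^N\le 1/2$, where $\vep$ is the relative half-width of the band, $N$ is the number of periods, and $\rho\ge2$ is explicit. The rate $\rho$ is sharp. In particular, when each population has a common utility, uniqueness holds for all horizons and liabilities if and only if every population with nonzero network weight has exponential utility. We also prove stability of equilibria at resolvent poles of any order at which the determinant condition holds.
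\end{abstract}

\section{Introduction}

This paper concerns the formation of stock prices among a large number of agents who compare their wealth with that of their peers. The agents belong to $m$ populations, and an $m\times m$ matrix $\Theta$ records how much each population cares about the average wealth of each other one. Their terminal liabilities depend on common and idiosyncratic factors that cannot be traded. The possible price paths form a given tree, and the transition probabilities are to be chosen so that the market clears. We work in the mean-field limit of Lasry \& Lions~\cite{LL} and Huang et al.~\cite{HMC}.

Mean-field price formation in securities markets was studied by Fujii \& Takahashi~\cite{FT} and, for exponential utility, by Fujii \& Sekine~\cite{FS}. Recent exponential-utility models include those of Sekine~\cite{Sekine}, with default risk, and Zhang~\cite{Zhang}, with client-specific contracts. Fujii~\cite{Fujii-Trees} obtains explicit equilibria on the binomial tree of Cox, Ross \& Rubinstein~\cite{CRR}. Fukasawa et al.~\cite{FSS} determine equilibrium transition probabilities for monetary utilities in a complete market on a lattice with $d+1$ branches. Portfolio games with relative performance concerns and exogenous prices are treated by Espinosa \& Touzi~\cite{ET}, Frei \& dos Reis~\cite{FdR} and Lacker \& Zariphopoulou~\cite{LZ}. Bielagk et al.~\cite{BLR} price a derivative endogenously among finitely many such agents, by a weighted aggregation of their monetary risk measures.

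The work closest to ours is Fujii~\cite{Fujii}, which introduces the network model for one stock and exponential utility. It proves that there is a unique market-clearing mean-field equilibrium (MC-MFE) if $I-\Theta$ is invertible or has a one-dimensional kernel, subject to non-degeneracy conditions. It also proves continuity along $\Theta-\epsilon I$ at a simple pole of the resolvent, and leaves higher-order poles and general perturbations open.

The tree models above are solved by backward induction, which is possible because an agent's demand for the stock does not depend on wealth. For other utilities, future prices depend on the distribution of wealth, and hence on today's trades. It is well known that wealth effects can produce multiple equilibria; see the survey of Toda \& Walsh~\cite{TW}. We ask how large they must be to do so here, and how much of the theory survives them.

We consider $d$ stocks, bounded data, and utilities on $\R$ whose risk tolerance $-U'/U''$ lies in a band bounded away from $0$ and $\infty$. Let $w$ be the vector of population sizes and put $\cD(t):=w^\top\adj(I-\Theta)\,t$. Our results are the following.
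\begin{itemize}
\item An MC-MFE exists for all utilities in the band and all bounded data if and only if $\cD$ has no zero on the corresponding box of mean risk tolerances (Theorem~\ref{th-exist}). This condition is assumed in the next three items.
\item The MC-MFE is unique if no unhedgeable news arrives before maturity. With arbitrary news it is unique if $\vep\rho^N\le1/2$, where $\vep$ is the relative half-width of the band and $\rho$ is given in \eqref{rho} (Theorem~\ref{th-unique}). The case $d=1$, $\vep=0$ recovers the existence and uniqueness of the MC-MFE in \cite{Fujii}.
\item Equilibria are stable under arbitrary small perturbations of the network, whatever the order of the pole. For exponential utility they are real-analytic in $\Theta$ (Theorem~\ref{th-stable}).
\item Suppose each population has a common utility. Once $\vep\rho^N$ exceeds an explicit constant independent of $N$, some bounded liabilities give at least two equilibria (Theorem~\ref{th-multiple}). This holds for every such network and profile of utilities. Hence uniqueness for all horizons and liabilities characterizes exponential utility in the populations that affect prices (Corollary~\ref{cor-char}).
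\end{itemize}

Section~\ref{sec-model} describes the model and proves existence. Section~\ref{sec-unique} treats uniqueness and perturbations, and Section~\ref{sec-multiple} constructs multiple equilibria. Section~\ref{sec-examples} gives examples, and Section~\ref{sec-conclusion} concludes.

\section{A network of populations with general utilities}
\label{sec-model}

\subsection{The setup and notation}

Time runs over $n=0,\dots,N$. In period $n$ the market takes a branch $K_n\in\{0,\dots,d\}$, and the vector of excess returns of the $d$ stocks is $R_n=R(K_n)$. The points $R(0),\dots,R(d)\in\R^d$ are affinely independent, and $\sum_kq_kR(k)=0$ for a strictly positive probability vector $q$. For $h\in\R^{d+1}$ we write
\[
\langle h\rangle:=\sum_kq_kh_k,\qquad \osc h:=\max_kh_k-\min_kh_k,
\]
and we put $q_*:=\min_kq_k\le1/2$. The map $\phi\mapsto(\phi\cdot R(k))_k$ is an isomorphism from $\R^d$ onto $\{h:\langle h\rangle=0\}$. The case $d=1$ is the binomial tree.

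The common factor $Y=(Y_n)_{n=0}^N$ takes finitely many values, has a given law, and starts from a constant. A \emph{node} at time $n$ is a possible value $\nu$ of $(K_1,Y_1,\dots,K_n,Y_n)$. The unknown is a family $\pi=(\pi_k(\nu))$ of strictly positive probability vectors, one for each non-terminal node. Given the node $\nu$ at time $n$, the variables $K_{n+1}$ and $Y_{n+1}$ are independent, $K_{n+1}$ has law $\pi(\nu)$, and $Y_{n+1}$ has its conditional law given $Y_0,\dots,Y_n$. We set
\[
\ell_k(\nu):=\log\bigl(\pi_k(\nu)/q_k\bigr).
\]
The external supply per capita at time $n$ is a given function $L_n(\nu)\in\R^d$.

Population $p\in\{1,\dots,m\}$ has relative size $w_p>0$. Each of its agents observes a private process $Z=(Z_n)_{n=0}^N$ with values in a Euclidean space and law $\PP^p$. These processes are independent of each other and of $(K,Y)$. An agent's information $\cF_n$ is generated by the current node and $Z_0,\dots,Z_n$. We write $\E^p$ for integration over $Z$ with the node held fixed. We write $\E_{n,k}$ for conditional expectation given $\cF_n$ and $K_{n+1}=k$. It integrates out $(Y_{n+1},Z_{n+1})$ against a kernel $\PP_{n,k}$ that does not involve $\pi$.

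An agent has an initial wealth $\xi$, concerns $\theta\in\R^m$ and a utility $U$, all measurable functions of $(p,Z_0)$. The liability $F$ is a measurable function of $p$, $Z$ and the terminal node. We suppress these arguments. The interaction matrix is $\Theta_{pj}:=\E^p[\theta_j]$. The following is assumed throughout.

\begin{assumption}
\label{as-basic}
{\rm (i):} $\xi$, $\theta$ and $F$ are bounded.\\
{\rm (ii):} $U\in C^2(\R)$, $U'>0$ and $U''<0$. There is a constant $\Gamma$ such that the risk tolerance $T:=-U'/U''$ of every agent takes values in $[1/\Gamma,\Gamma]$.
\end{assumption}

We normalize $U(0)=0$ and $U'(0)=1$, and put $g:=-\log U'$. Then $g'=1/T$ and $\sup U\le\Gamma$. The utility is exponential if and only if $T$ is constant.

\subsection{Optimization problem}

A strategy is an adapted $\R^d$-valued process $\phi$ of amounts invested in the stocks. With a gross interest rate $\beta>0$, wealth follows $X_{n+1}=\beta X_n+\phi_n\cdot R_{n+1}$, $X_0=\xi$. After multiplying $X_n$ by $\beta^{N-n}$ and $(\phi_n,L_n)$ by $\beta^{N-n-1}$, we may assume $\beta=1$.

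\begin{definition}
\label{def-mfe}
An MC-MFE consists of transition probabilities $\pi$ and an integrable strategy $\phi$ for each population with the following properties. Put $\bar\phi^p_n:=\E^p[\phi_n]$ and $\mu^p_n:=\E^p[X_n]$.\\
{\rm (i):} With $\pi$ and $\mu$ taken as given, $\phi$ maximizes $\E[U(X_N-\theta\cdot\mu_N-F)\,|\,\cF_0]$.\\
{\rm (ii):} $\sum_pw_p\bar\phi^p_n=L_n$ at every non-terminal node.
\end{definition}

By the law of large numbers, (ii) is the clearing condition of \cite{Fujii}. Strategies that agree almost surely are identified.

The benchmark $\theta\cdot\mu$ is itself a self-financing wealth process. As is usual in such games \cite{ET,FdR}, we pass to the relative wealth $W:=X-\theta\cdot\mu$:
\begin{equation}
\label{relative}
W_0=\xi-\theta\cdot\mu_0,\qquad W_{n+1}=W_n+\psi_n\cdot R_{n+1},\qquad \psi_n:=\phi_n-\sum_j\theta_j\bar\phi^j_n .
\end{equation}
Here $\mu_0^p=\E^p[\xi]$ is given. Condition (i) says that $\psi$ maximizes $\E[U(W_N-F)\,|\,\cF_0]$. To solve this problem, define $\cF_n$-measurable random functions by
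\begin{equation}
\label{recursion}
g_N(x):=g(x-F),\quad g_{n,k}(x):=-\log\E_{n,k}\bigl[e^{-g_{n+1}(x)}\bigr],\quad
g_n^{-1}(s):=\sum_kq_k\,g_{n,k}^{-1}(s+\ell_k).
\end{equation}

\begin{lemma}
\label{lem-agent}
{\rm (i):} The functions $g_n$ and $g_{n,k}$ are increasing bijections of $\R$. Their difference quotients lie between $\inf_xg'(x)$ and $\sup_xg'(x)$.\\
{\rm (ii):} Suppose $\osc\ell\le\Lambda_j$ at all nodes of time $j$, for every $j>n$. Then
\[
|g_{n,k}-g|\le B_n:=\Gamma\|F\|_\infty+\sum_{n<j<N}\Lambda_j .
\]
{\rm (iii):} There is a unique optimal $\psi$, and it is determined by
\begin{equation}
\label{foc}
g_{n,k}\bigl(W_n+\psi_n\cdot R(k)\bigr)=g_n(W_n)+\ell_k,\qquad k=0,\dots,d.
\end{equation}
It is bounded and depends continuously on $(\pi,W_0)$ in the supremum norm.
\end{lemma}

\begin{proof}
Bounds on difference quotients that depend only on $Z_0$ are preserved by the second operation in \eqref{recursion}. The third operation averages inverse functions and preserves them too. This gives (i).

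Both operations are monotone and commute with the addition of constants. Thus, if $g_{n+1}$ changes by at most $r$ and $\ell$ changes by at most $r'$ at time $n$, then $g_{n,k}$ changes by at most $r$ and $g_n$ by at most $r+r'$. For $F=0$ and $\ell=0$, all the functions equal $g$. Also $|\ell_k|\le\osc\ell$, because $\langle e^\ell\rangle=1$. This proves (ii).

For (iii), let $v_N:=U(\cdot-F)$, $v_{n,k}:=\E_{n,k}[v_{n+1}]$ and
\[
v_n(x):=\sup\Bigl\{\sum_k\pi_kv_{n,k}(x_k):\ \sum_kq_kx_k=x\Bigr\}.
\]
These functions lie between $U(x-\|F\|_\infty)$ and $\Gamma$. Suppose $v_{n+1}'=e^{-g_{n+1}}$, so that $v_{n,k}'=e^{-g_{n,k}}$. The point $x_k=g_{n,k}^{-1}(g_n(x)+\ell_k)$ is feasible and satisfies $\pi_kv_{n,k}'(x_k)=q_ke^{-g_n(x)}$. By strict concavity it is the unique maximizer. The multiplier $e^{-g_n(x)}$ is a supergradient of $v_n$ and is continuous in $x$, so $v_n'=e^{-g_n}$. For any strategy we have $\E[v_{n+1}(W_{n+1})|\cF_n]\le v_n(W_n)$, with equality exactly when \eqref{foc} holds. Since all terms are bounded above, this proves optimality and uniqueness.

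Boundedness follows from (ii) and \eqref{foc} by forward induction. For two sets of data $(\pi,W_0)$ and $(\pi',W_0')$, the comparison above and \eqref{foc} give
\[
|W_{n+1}-W'_{n+1}|\le\Gamma^2|W_n-W_n'|+(2N+1)\Gamma\|\ell-\ell'\|_\infty ,
\]
which proves continuity.
\end{proof}

\subsection{Market-clearing mean-field equilibrium}

Let $\adj$ denote the adjugate matrix, and define
\[
a^\top:=w^\top\adj(I-\Theta),\qquad c:=\det(I-\Theta),\qquad \cD(t):=a\cdot t\quad(t\in\R^m).
\]
We call $a_p$ the \emph{network weight} of population $p$. It may have either sign. We have
\begin{equation}
\label{border}
a^\top(I-\Theta)=c\,w^\top,\qquad
\cD(t)=\det H(t),\qquad H(t):=\begin{pmatrix}I-\Theta&-t\\ w^\top&0\end{pmatrix}.
\end{equation}
The determinant formula is Schur's formula if $c\ne0$, and extends to $c=0$ by continuity. For given $\pi$, let $\psi$ be the optimizer of Lemma~\ref{lem-agent} and put $\bar\psi^p_n:=\E^p[\psi_n]$.

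\begin{lemma}
\label{lem-reduce}
The MC-MFE with transition probabilities $\pi$ correspond, through \eqref{relative}, to the solutions $\bar\phi$ of
\begin{equation}
\label{linear}
(I-\Theta)\bar\phi_n=\bar\psi_n,\qquad w^\top\bar\phi_n=L_n,
\end{equation}
imposed at every non-terminal node and for every stock. If $a\ne0$, this system has at most one solution, and it has one if and only if
\begin{equation}
\label{clearing}
\sum_pa_p\bar\psi^p_n=c\,L_n\quad\text{at every non-terminal node.}
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows by applying $\E^p$ to $\phi=\psi+\sum_j\theta_j\bar\phi^j$. Now fix a node, a stock, and $t$ with $\cD(t)\neq0$. By \eqref{border} there is a unique pair $(\bar\phi,s)\in\R^m\times\R$ with $(I-\Theta)\bar\phi-st=\bar\psi$ and $w^\top\bar\phi=L$. Multiplying by $a^\top$ gives $cL-s\cD(t)=a\cdot\bar\psi$. Hence $s=0$ if and only if \eqref{clearing} holds.
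\end{proof}

A \emph{band} is a pair $\tau^-\le\tau^+$ of measurable functions of $(p,Z_0)$ with values in $[1/\Gamma,\Gamma]$. The utilities \emph{lie in the band} if $\tau^-\le T(x)\le\tau^+$ for all $x$. They lie in it \emph{at infinity} if this holds for $|x|\ge\bar x$, with a constant $\bar x\ge0$ common to all agents. The associated box is
\[
\cB:=\prod_{p=1}^m\bigl[\E^p[\tau^-],\,\E^p[\tau^+]\bigr].
\]

\begin{assumption}
\label{as-net}
$\cD(t)\ne0$ for every $t\in\cB$.
\end{assumption}

Equation \eqref{clearing} is unchanged when $(a,c)$ is replaced by $(-a,-c)$. In proofs that use Assumption~\ref{as-net}, we therefore take $\cD>0$ on $\cB$.

\begin{theorem}
\label{th-exist}
Fix the tree, the laws of $Y$ and $Z$, the sizes $w$, the concerns $\theta$ and a band. The following are equivalent.\\
{\rm (a):} Assumption~\ref{as-net} holds.\\
{\rm (b):} An MC-MFE exists for all utilities that lie in the band at infinity and all bounded $\xi,F,L$.\\
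{\rm (c):} An MC-MFE exists for all exponential utilities in the band and all bounded $\xi,F,L$.
\end{theorem}

\begin{proof}
It is clear that (b) implies (c).

\medskip\noindent
{\bf (Step 1)}: An estimate under (a). Put $\cD_*:=\min_\cB\cD>0$. For given $\pi$, define at each node of time $n$
\[
\cE_k:=\Bigl(\sum_pa_p\bar\psi^p_n-cL_n\Bigr)\cdot R(k).
\]
Then $\langle\cE\rangle=0$, and \eqref{clearing} means that $\cE=0$ at every node. Let $C_L$ be an upper bound for $|cL_n\cdot(R(k)-R(j))|$. With $B_n$ as in Lemma~\ref{lem-agent}, define backward in $n$
\[
C_n:=2\Gamma B_n+2\Gamma^2\bar x,\qquad \Lambda_n:=\Bigl(C_n\sum_p|a_p|+C_L+1\Bigr)\Big/\cD_* .
\]
We claim that if $\osc\ell\le\Lambda_i$ at all nodes of every time $i>n$, then at every node of time $n$,
\begin{equation}
\label{boundary}
\ell_k-\ell_j\ge\Lambda_n\quad\Longrightarrow\quad\cE_k-\cE_j\ge1 .
\end{equation}
Write $x_k:=W_n+\psi_n\cdot R(k)$. By \eqref{foc} and Lemma~\ref{lem-agent}(ii), $g(x_k)-g(x_j)$ differs from $\ell_k-\ell_j$ by at most $2B_n$. Moreover $x_k-x_j=\int_{x_j}^{x_k}T\,\mathrm dg$. Replacing $T$ by its projection onto $[\tau^-,\tau^+]$ changes this integral by at most $\Gamma(g(\bar x)-g(-\bar x))\le2\Gamma^2\bar x$. Therefore, whatever the value of $W_n$,
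\[
\tau^-(\ell_k-\ell_j)-C_n\le x_k-x_j\le\tau^+(\ell_k-\ell_j)+C_n .
\]
So there is $t\in\cB$ with $|\E^p[x_k-x_j]-t_p(\ell_k-\ell_j)|\le C_n$ for all $p$. Summing with the weights $a_p$ proves \eqref{boundary}. By backward induction, it follows that every MC-MFE satisfies
\begin{equation}
\label{apriori}
\osc\ell\le\Lambda_n\quad\text{at all nodes of time }n.
\end{equation}

\noindent
{\bf (Step 2)}: (a) implies (b). We use the classical price-adjustment map. Consider families $u$ with $u(\nu)\in[0,\Lambda_n]^{d+1}$ at the nodes of time $n$, and let $\pi_k$ be proportional to $q_ke^{u_k}$. Send $u$ to the coordinatewise projection of $u-\cE$ onto this product of intervals. The map is continuous by Lemma~\ref{lem-agent}(iii), so it has a fixed point by Brouwer's theorem. Suppose that, at the fixed point, $\cE\ne0$ at some node of time $n$. Then $\cE_k<0<\cE_j$ for some $k,j$, which forces $u_k=\Lambda_n$ and $u_j=0$. This contradicts \eqref{boundary}. Hence \eqref{clearing} holds, and Lemma~\ref{lem-reduce} gives an MC-MFE.

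\medskip\noindent
{\bf (Step 3)}: (c) implies (a). Suppose $\cD(t)=0$ for some $t\in\cB$. In each population, take exponential utilities whose risk tolerance $\tau$ is a convex combination of $\tau^-$ and $\tau^+$ with $\E^p[\tau]=t_p$. Since $H(t)$ is singular, there is $(b,b_0)\ne0$ with $b^\top(I-\Theta)+b_0w^\top=0$ and $b\cdot t=0$. Here $b\ne0$, because $w\ne0$. Fix $z\in\R^d\setminus\{0\}$. Take $L=0$, and $F=b_p\,z\cdot R_N$ in population $p$.

For any $\pi$, equation \eqref{foc} at time $N-1$ gives $\psi_{N-1}=b_pz+\tau\lambda$, where $\lambda\in\R^d$ is defined by $\lambda\cdot R(k)=\ell_k-\langle\ell\rangle$. Thus $\sum_pb_p\bar\psi^p_{N-1}=|b|^2z\neq0$. But \eqref{linear} would make this sum equal to $-b_0L_{N-1}=0$. So there is no MC-MFE.
\end{proof}

\begin{remark}
Equilibrium strategies are bounded and, at a given node, independent across agents. For $\mathcal N$ agents in the proportions $w$, the mean square of the excess demand per capita is therefore $O(1/\mathcal N)$, as in \cite{Fujii}.
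\end{remark}

\section{Uniqueness and dependence on the network}
\label{sec-unique}

\subsection{Uniqueness of the equilibrium}

Let $\tau:=(\tau^-+\tau^+)/2$ be the center of the band. Put $\tau_p:=\E^p[\tau]$ and $D:=\sum_pa_p\tau_p$. Under Assumption~\ref{as-net} we define
\[
\vep_p:=\operatorname*{ess\,sup}_{\PP^p}\frac{\tau^+-\tau^-}{\tau^++\tau^-},\qquad
\vep:=\max_{p:\,a_p\ne0}\vep_p,\qquad \omega_p:=\frac{|a_p|\tau_p}{|D|},
\]
and
\begin{equation}
\label{rho}
\chi:=\sum_p\omega_p\ge1,\qquad \rho:=1+2\chi(1-q_*)\ge2 .
\end{equation}
The number $\chi$ measures cancellation among the network weights. It equals one exactly when the nonzero weights have the same sign.

\begin{theorem}
\label{th-unique}
Let the utilities lie in a band satisfying Assumption~\ref{as-net}. Then there is exactly one MC-MFE in each of the following cases.\\
{\rm (a):} $\vep\rho^N\le1/2$.\\
{\rm (b):} No unhedgeable news arrives before maturity, that is, $Y_n=Y_0$ and $Z_n=Z_0$ for $n<N$.
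\end{theorem}

Neither case restricts the size of the bounded data $\xi,F,L$. Case (b) places no further restriction on $\vep$ or $N$.

\begin{proof}
Existence follows from Theorem~\ref{th-exist}. By Lemma~\ref{lem-reduce}, it suffices to show that two equilibria have the same $\pi$. We mark the second one by primes.

\medskip\noindent
{\bf (Step 1)}: Case (a). Along an equilibrium put
\[
f_n:=g_n(W_n)-W_n/\tau,\qquad f_{n,k}:=-\log\E_{n,k}\bigl[e^{-f_{n+1}}\bigr].
\]
These variables are bounded. Since $W_{n+1}$ is known given $\cF_n$ and $K_{n+1}$, equation \eqref{foc} reads $f_{n,k}+\psi_n\cdot R(k)/\tau=f_n+\ell_k$. Averaging with the weights $q_k$ gives
\begin{equation}
\label{f-rec}
f_n=\langle f_{n,\cdot}-\ell\rangle,\qquad
\psi_n\cdot R(k)/\tau=\ell_k-f_{n,k}-\langle\ell-f_{n,\cdot}\rangle .
\end{equation}
The clearing condition \eqref{clearing} becomes
\begin{equation}
\label{pi-formula}
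\pi_k\ \propto\ q_k\exp\Bigl\{\frac1D\Bigl(\sum_pa_p\E^p[\tau f_{n,k}]+cL_n\cdot R(k)\Bigr)\Bigr\}.
\end{equation}

Let $\|\cdot\|$ be the essential supremum over nodes and over agents in populations with $a_p\ne0$. Put $r_n:=\|f_n-f_n'\|$. Then $\|f_{n,k}-f_{n,k}'\|\le r_{n+1}$, and \eqref{pi-formula} gives $\osc(\ell-\ell')\le2\chi r_{n+1}$ at time $n$.

Every $h\in\R^{d+1}$ satisfies $|h_k-\langle h\rangle|\le(1-q_*)\osc h$. If $\min h\le0\le\max h$, it follows that $|\langle h\rangle|\le(1-q_*)\osc h$. This applies to $h=\ell-\ell'$, since $\pi$ and $\pi'$ are probability vectors. From \eqref{f-rec} we obtain
\[
r_n\le\rho\,r_{n+1},\qquad
\|(\psi_n-\psi_n')\cdot R(k)/\tau\|\le(1-q_*)(2\chi+2)r_{n+1}\le2(\rho-1)r_{n+1}.
\]
As $W_0=W_0'$, summation gives $\|(W_N-W_N')/\tau\|\le2(\rho^N-1)r_N$. On the other hand, $f_N=g(W_N-F)-W_N/\tau$ and $|\tau g'-1|\le\vep/(1-\vep)$. Hence
\[
r_N\le\frac{2\vep(\rho^N-1)}{1-\vep}\,r_N .
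\]
The factor is less than one when $\vep\rho^N\le1/2$. So all $r_n$ vanish, and $\pi=\pi'$.

\medskip\noindent
{\bf (Step 2)}: Case (b). Let $P$, $P'$ and $Q$ be the laws of $(K_1,\dots,K_N)$ under $\pi$, $\pi'$ and $q$. For $n\le N-2$, the function $g_{n,k}$ equals $g_{n+1}$ at the successor node. Summing \eqref{foc} along a path gives
\[
g_{N-1,K_N}(W_N)=g_0(W_0)+\log(P/Q).
\]
The function $g_{N-1,k}$ does not depend on $\pi$. Put $h:=\log(P/P')$. By Lemma~\ref{lem-agent}(i),
\[
W_N-W_N'=\widehat T\,(s+h),
\]
where $s$ depends only on $(p,Z_0)$, and $\widehat T\in[\tau^-,\tau^+]$ may also depend on the path. For fixed $Z_0$ we have $\E^Q[W_N-W_N']=0$. Therefore
\[
\E^Q[h(W_N-W_N')]=\E^Q[\widehat T(s+h)^2]=\min_{x\in\R}\E^Q[\widehat T(x+h)^2],
\]
and this lies between $\tau^-\Var^Qh$ and $\tau^+\Var^Qh$. By \eqref{clearing}, $\sum_pa_p\E^p[W_N-W_N']=0$ on every path. It follows that $\cD(t)\Var^Qh=0$ for some $t\in\cB$. So $h$ is constant, and $P=P'$.
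\end{proof}

For finitely many agents with positive weights, case (b) corresponds to the uniqueness of a Pareto-optimal and financially fair risk exchange, for which see B\"uhlmann \& Jewell~\cite{BJ}. The argument above also allows the signed weights produced by a network.

\begin{remark}
\label{rem-exp}
For exponential utilities, take $\tau^\pm=T$. Then $f_N=-F/\tau$, and \eqref{f-rec} and \eqref{pi-formula} give the equilibrium by an explicit backward recursion. Assumption~\ref{as-net} reduces to $D\ne0$. If $I-\Theta$ is invertible, $D/c$ is the aggregate risk tolerance $\mathcal T_N$ of \cite{Fujii}. If its kernel has dimension one, $\adj(I-\Theta)$ is a nonzero multiple of $\kappa v^\top$, where $\kappa$ and $v$ span the right and left kernels. Then $D$ is a nonzero multiple of $(w\cdot\kappa)\sum_pv_p\tau_p$. If the kernel is larger, $a=0$. Thus $D\ne0$ is exactly the union of the network hypotheses in \cite[Theorems 3.2 and 3.3]{Fujii}.
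\end{remark}

\subsection{Perturbation of the interaction matrix}

The coefficients $a$ and $c$ are polynomials in $\Theta$. For this reason the poles of $(I-\Theta)^{-1}$ play no role.

\begin{theorem}
\label{th-stable}
{\rm (i):} Let the utilities lie at infinity in a band satisfying Assumption~\ref{as-net}. Let $\theta^{(i)}\to\theta$ uniformly, with the other data fixed. For large $i$ there is an MC-MFE with concerns $\theta^{(i)}$. Every sequence of such equilibria has a subsequence along which $(\pi,\phi)$ converges uniformly to an MC-MFE for $\theta$. If the latter is unique, the whole sequence converges.\\
{\rm (ii):} For exponential utilities, $\pi$, $\psi$ and $\bar\phi$ are real-analytic functions of $\Theta$ on $\{D\neq0\}$.
\end{theorem}

\begin{proof}
(i) For large $i$, Assumption~\ref{as-net} holds and the constants in \eqref{apriori} are bounded. So the equilibria exist, and their transition probabilities stay in a compact set of strictly positive families. Along a convergent subsequence, $\psi$ converges uniformly by Lemma~\ref{lem-agent}(iii), and \eqref{clearing} passes to the limit. Fix $t\in\cB$. Since $H(t)$ is invertible in the limit and $(\bar\phi,0)=H(t)^{-1}(\bar\psi,L)$, the means $\bar\phi$ converge. Hence so does $\phi$.

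(ii) The recursion of Remark~\ref{rem-exp} is a finite composition of bounded linear maps, multiplications by $a_p/D$ and $c/D$, exponentials, and logarithms of positive functions bounded away from zero. All these maps are analytic on spaces of bounded measurable functions. So $\pi$ and $\psi$ are analytic. The formula for $\bar\phi$ in (i) completes the proof.
\end{proof}

\section{Multiple equilibria}
\label{sec-multiple}

The proof of Theorem~\ref{th-unique}(a) loses a factor $\rho$ in each period. We now show that this loss is real. In this section all agents of population $p$ have the same utility $U^p$, and the band is $\tau^-=\inf T^p$, $\tau^+=\sup T^p$. Thus $\vep_p=0$ if and only if $U^p$ is exponential.

\begin{theorem}
\label{th-multiple}
Fix the tree, $w$, $\Theta$ and utilities $U^1,\dots,U^m$ such that Assumption~\ref{as-net} holds. Suppose that
\begin{equation}
\label{large}
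\vep_p\,\omega_p\,\rho^{N-2}\ge3\qquad\text{for some }p.
\end{equation}
Then there are factors $Y,Z$ and bounded liabilities $F$ such that, with $\xi=0$ and $L=0$, there are at least two MC-MFE with different transition probabilities.
\end{theorem}

The first lemma shows that a random liability can be used to prescribe both marginal utility and risk tolerance at zero wealth.

\begin{lemma}
\label{lem-realize}
Let $U$ satisfy Assumption~\ref{as-basic}(ii). Suppose that $\inf T<s<\sup T$, or that $T\equiv s$. There is $M^*>0$ with the following property. For every $M_*\in(0,M^*)$ there are points $x_1,x_2,x_3$ and probability weights $\alpha_j(M)$, affine in $M\in[M_*,M^*]$, such that
\[
\sum_j\alpha_j(M)U'(x_j)=M,\qquad -\sum_j\alpha_j(M)U''(x_j)=M/s .
\]
\end{lemma}

\begin{proof}
If $T\equiv s$, interpolate between the points where $U'$ equals $M_*$ and $M^*$. Otherwise put $v(x):=U'(x)\,(1,1/T(x))\in\R^2$ and choose $x_1,x_2$ with $T(x_1)<s<T(x_2)$. Then $(1,1/s)=\lambda_1v(x_1)+\lambda_2v(x_2)$ with $\lambda_1,\lambda_2>0$. Take $M^*<1/(\lambda_1+\lambda_2)$. The compact segment $\{M(1,1/s):M_*\le M\le M^*\}$ lies in the interior of the triangle with vertices $v(x_1),v(x_2),0$. Since $v(x)\to0$ as $x\to\infty$, it also lies in the triangle with vertices $v(x_1),v(x_2),v(x_3)$ for large $x_3$. Take barycentric coordinates.
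\end{proof}

In the construction, agents are occasionally hit by an idiosyncratic shock, which we call a mark. Marked agents are too rare to affect market clearing. Their marginal utility is so high, however, that the prospect of a mark governs the demand of the unmarked agents. This lets us transmit a small wealth effect backward from maturity, multiplying it by $\rho$ at each step.

\begin{proof}[Proof of Theorem~\ref{th-multiple}]
We may assume that \eqref{large} holds for $p=1$ and that $D>0$. Since $\min_\cB\cD=D(1-\sum_p\vep_p\omega_p)$, we have $\vep_1\omega_1<1$. In particular $N\ge3$. Put $s_p:=\sgn a_p$. We take the rows of $\Theta$ as the concerns. As $\xi=0$, we have $W_0=0$.

\medskip\noindent
{\bf (Step 1)}: Reduction to two branches. Label the branches so that $q_0=q_*$. Suppose that $F$ and $\pi$ depend on past moves only through the indicators of $\{K_n=0\}$, and that $\ell_k$ is the same for all $k\ne0$. Then \eqref{recursion} and \eqref{foc} give the same wealth as on the binomial tree with weights $(q_0,1-q_0)$. For $L=0$, condition \eqref{clearing} involves only wealth increments. So distinct equilibria of that binomial model lift to distinct equilibria of the original one. After rescaling positions, we may therefore assume
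\[
d=1,\qquad q_1=1-q_*\ge\tfrac12,\qquad R(0)=q_1,\qquad R(1)=-q_0 .
\]

\noindent
{\bf (Step 2)}: The data. Fix $\delta\in(0,1)$ and $\lambda\in[0,1]$. Let $Y_1,\dots,Y_{N-1}$ be independent fair signs, and let $Y_N$ be constant. Each agent of population $1$ draws a fair sign $\iota$ at time $0$. In the other populations $\iota:=0$. All agents start unmarked. At each time $1,\dots,N-1$, an unmarked agent becomes marked with probability $\delta$, and marks are permanent. At time $N$ each agent draws an independent uniform variable $\zeta$. A \emph{history} at time $n<N$ consists of $p$, $\iota$, the node, and the agent's marks up to time $n$. There are finitely many histories.

For $0\le n\le N-2$ we define an auxiliary kernel $\QQ^0_{n,k}$ for $Y_{n+1}$ and the next mark. Under it, the agent is marked at time $n+1$, and the sign $Y_{n+1}$ has mean
\begin{equation}
\label{means}
\begin{cases}
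-\lambda\iota&\text{if }n=0,\\
Y_n&\text{if $n\ge1$ and the agent is marked at time }n,\\
(-1)^ks_pY_n&\text{if $n\ge1$ and the agent is unmarked at time }n.
\end{cases}
\end{equation}
The kernel $\QQ_{n,k}:=(1-\delta)\QQ^0_{n,k}+\delta\,\PP_{n,k}$ is equivalent to the true kernel $\PP_{n,k}$. Let $\pi^\circ:=(1-\delta,\delta)$. For a constant $M_0>0$, define
\[
M_{n+1}:=M_n\,\frac{q_{K_{n+1}}}{\pi^\circ_{K_{n+1}}}\,
\frac{\mathrm d\QQ_{n,K_{n+1}}}{\mathrm d\PP_{n,K_{n+1}}}\quad(n\le N-2),\qquad
M_N:=M_{N-1}\,\frac{q_{K_N}}{\pi^\circ_{K_N}} .
\]
Also put
\[
\widehat T:=\tau_p\bigl(1+\eta R(K_N)\bigr),\qquad
\eta:=\begin{cases}-s_1\vep_1\iota\,Y_{N-1}&\text{if the agent is unmarked at time }N-1,\\0&\text{otherwise.}\end{cases}
\]
Since $|R(k)|<1$, Lemma~\ref{lem-realize} applies to $U^p$ with $s=\widehat T$. For fixed $\delta$, the ratios $M_N/M_0$ lie in a compact subset of $(0,\infty)$, uniformly in $\lambda$. Take $M_0$ small. For each history at time $N-1$ and each value of $K_N$, use $\zeta$ to let $F=-x_j$ with probability $\alpha_j(M_N)$. Then $F$ is bounded, and $V(x):=\E_\zeta[U'(x-F)]$ satisfies
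\begin{equation}
\label{jet}
V(0)=M_N,\qquad V'(0)=-M_N/\widehat T .
\end{equation}
The function $V$ is $C^1$ in $x$ and jointly continuous in $(x,\lambda)$.

\medskip\noindent
{\bf (Step 3)}: The equilibrium equations. The unknowns are a position $\psi$ for each history and a number $h$ for each non-terminal node, where $\pi_0/\pi_1=e^h\pi^\circ_0/\pi^\circ_1$. Given these, define $W$ by \eqref{relative} and put
\[
V_{N-1,k}:=V\bigl(W_{N-1}+\psi_{N-1}R(k)\bigr),\quad V_n:=\sum_k\pi_kV_{n,k},\quad
V_{n,k}:=\E_{n,k}[V_{n+1}]\ \ (n\le N-2).
\]
In the first formula $V$ is the function belonging to $K_N=k$. Let $\Phi_\lambda(\psi,h)$ have the components
\[
\log\frac{\pi_0V_{n,0}/q_0}{\pi_1V_{n,1}/q_1}\quad\text{for each history},\qquad
\sum_pa_p\E^p[\psi_n]\quad\text{for each non-terminal node}.
\]
This is a $C^1$ map from a Euclidean space to itself. The first group vanishes exactly when the first-order conditions of the agents' finite-dimensional concave problems hold. By Lemma~\ref{lem-reduce}, the zeros of $\Phi_\lambda$ are the MC-MFE. At the origin, backward induction gives $V_{n,k}=M_nq_k/\pi^\circ_k$ and $V_n=M_n$. So $\Phi_\lambda(0)=0$ for every $\lambda$.

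We compute the Jacobian $J(\delta,\lambda)$ at the origin. From now on $\psi,h,W$ denote first variations, and $\sigma_n,\sigma_{n,k}$ denote those of $-\log V_n,-\log V_{n,k}$. The variations of $\log\pi_0$ and $\log\pi_1$ are $\delta h$ and $-(1-\delta)h$. Using \eqref{jet} and the values at the origin, we get
\begin{equation}
\label{sigma}
\begin{gathered}
\sigma_{N-1,k}=\frac{W_{N-1}+\psi_{N-1}R(k)}{\tau_p(1+\eta R(k))},\qquad
\sigma_{n,k}=\E^{\QQ_{n,k}}[\sigma_{n+1}]\quad(n\le N-2),\\
\sigma_n=q_0\sigma_{n,0}+q_1\sigma_{n,1}+(q_1-\delta)h .
\end{gathered}
\end{equation}
The linearized equations are
\begin{equation}
\label{lin-eq}
h-\sigma_{n,0}+\sigma_{n,1}=0,\qquad \sum_pa_p\E^p[\psi_n]=0 .
\end{equation}
The size of $J$ does not depend on $(\delta,\lambda)$, and its entries are polynomials in $(\delta,\lambda)$. We can therefore evaluate it at $\delta=0$. There $\QQ_{n,k}=\QQ^0_{n,k}$, and only unmarked agents enter the second equation in \eqref{lin-eq}.

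\medskip\noindent
{\bf (Step 4)}: Backward elimination at $\delta=0$. At each node there are exactly two unmarked histories in population $1$, with $\iota=+1$ and $\iota=-1$. Let $\Delta_n$ be half the difference of their wealths, in this order, and let $\varphi_n$ be half the difference of their positions. Then $\Delta_{n+1}=\Delta_n+\varphi_nR(K_{n+1})$, which does not depend on $Y_{n+1}$.

We claim the following for $1\le n\le N-1$. For arbitrary wealths at time $n$, the equations \eqref{lin-eq} of times $n,\dots,N-1$ have a unique solution, and every marked agent has
\begin{equation}
\label{claim}
\sigma_n=\frac{W_n}{\tau_p}+b_nY_n\Delta_n,\qquad b_n:=\frac{q_1|a_1|\vep_1}{D'}\,\rho^{N-1-n}.
\end{equation}
Here $D':=D-a_1\tau_1\vep_1^2q_0q_1$. Since $\vep_1\omega_1<1$ and $q_0q_1\le1/4$, we have $3D/4\le D'\le5D/4$.

For $n=N-1$, the first equation in \eqref{lin-eq} gives
\[
\psi_{N-1}=\eta W_{N-1}+\tau_p(1+\eta q_1)(1-\eta q_0)h .
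\]
The average over the unmarked agents of population $1$ is $-s_1\vep_1Y_{N-1}\Delta_{N-1}+\tau_1(1-\vep_1^2q_0q_1)h$. All other agents hold $\tau_ph$. The second equation therefore gives $D'h=|a_1|\vep_1Y_{N-1}\Delta_{N-1}$. A marked agent has $\sigma_{N-1}=W_{N-1}/\tau_p+q_1h$ by \eqref{sigma}, and this is \eqref{claim}.

Now let $1\le n\le N-2$, and assume the claim for $n+1$. Write $\Delta^k:=\Delta_n+\varphi_nR(k)$. By \eqref{means}, an unmarked agent has
\[
\sigma_{n,k}=\frac{W_n+\psi_nR(k)}{\tau_p}+(-1)^ks_p\,b_{n+1}Y_n\Delta^k,
\quad\text{so}\quad
\frac{\psi_n}{\tau_p}=h-s_p\,b_{n+1}Y_n(\Delta^0+\Delta^1).
\]
The last expression does not depend on $\iota$. Hence $\varphi_n=0$ and $\Delta^0=\Delta^1=\Delta_n$. Since $\sum_pa_ps_p\tau_p=\chi D$, clearing gives $h=2\chi b_{n+1}Y_n\Delta_n$. A marked agent has
\[
\sigma_{n,k}=\frac{W_n+\psi_nR(k)}{\tau_p}+b_{n+1}Y_n\Delta_n .
\]
Thus $\psi_n=\tau_ph$ and $\sigma_n=W_n/\tau_p+(1+2\chi q_1)b_{n+1}Y_n\Delta_n$. These values solve the equations of time $n$, and $1+2\chi q_1=\rho$. This proves the claim.

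\medskip\noindent
{\bf (Step 5)}: The sign of the determinant. By Step 4, the block of $J(0,\lambda)$ formed by the unknowns and equations of times $n\ge1$ is invertible. It does not depend on $\lambda$. We eliminate it, using $\Delta_1=\varphi_0R(K_1)$ together with \eqref{means} and \eqref{claim}. The remaining rows, those of time $0$, are
\[
h-\psi_0/\tau_p+\lambda\iota\,b_1\varphi_0,\qquad \sum_pa_p\bar\psi^p_0 .
\]
Take the half-difference and the half-sum of the two rows of population $1$. In the variables $(\varphi_0,\bar\psi_0^1,\dots,\bar\psi_0^m,h)$, the rows become
\[
(\lambda b_1-1/\tau_1)\varphi_0,\qquad h-\bar\psi^p_0/\tau_p\quad(1\le p\le m),\qquad\sum_pa_p\bar\psi^p_0 .
\]
The last $m+1$ rows form an invertible system in $(\bar\psi_0,h)$, because $D\ne0$. Therefore
\[
\det J(0,\lambda)=C\,(1-\lambda\tau_1b_1),
\]
with $C\ne0$ independent of $\lambda$. By \eqref{large}, $\tau_1b_1\ge\frac12\cdot\frac45\,\vep_1\omega_1\rho^{N-2}>1$. So we can fix $\delta>0$ small enough that $\det J(\delta,0)$ and $\det J(\delta,1)$ have opposite signs.

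We finish with the degree argument behind Krasnosel'skii's bifurcation theorem. The Brouwer degree is invariant under homotopies without zeros on the boundary. For a $C^1$ map with a single, non-degenerate zero, it equals the sign of the Jacobian determinant there \cite[Chapter 1]{Deimling}. If the origin were the only zero of $\Phi_\lambda$ for every $\lambda\in[0,1]$, then $\Phi_0$ and $\Phi_1$ would have the same degree on the unit ball. This contradicts the choice of $\delta$. Hence some $\Phi_\lambda$ has a second zero. It has $h\neq0$, since $\pi$ determines the optimal $\psi$.
\end{proof}

Combining Theorems~\ref{th-unique} and \ref{th-multiple} gives the following characterization.

\begin{corollary}
\label{cor-char}
Fix the returns $R(k)$, the network $(w,\Theta)$ and utilities $U^1,\dots,U^m$ such that Assumption~\ref{as-net} holds. The MC-MFE is unique for every $N$, all factors $Y,Z$ and all bounded $\xi,F,L$ if and only if $U^p$ is exponential for every $p$ with $a_p\ne0$. Otherwise, choose $p$ with $a_p\ne0$ and $\vep_p=\vep>0$. Then uniqueness holds for all such data if $N\le\log_\rho\bigl(1/(2\vep)\bigr)$, and fails for some such data if $N\ge2+\log_\rho\bigl(3/(\omega_p\vep)\bigr)$.
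\end{corollary}

\begin{remark}
Replacing $Y_n$ and $Z_n$ by their histories makes both factors Markov and makes $F$ a function of the price path and $(Y_N,Z_N)$. For $d=1$, the examples thus belong to the market model of \cite[Section 3]{Fujii}, and only the utility is different. The liabilities constructed are bounded but may be large.
\end{remark}

\section{Examples}
\label{sec-examples}

\subsection{Single population}

For $m=1$ we have $a=1$ and $c=1-\Theta$. An MC-MFE therefore exists for every $\Theta\in\R$ and all data satisfying Assumption~\ref{as-basic}. Here $\rho=3-2q_*$. On a binomial tree with $q_0=q_1=1/2$ and a common utility, uniqueness holds for $\vep\le\frac12\,2^{-N}$ and can fail for $\vep\ge12\cdot2^{-N}$. For instance, suppose risk tolerance varies by one percent on either side of its center. Then the equilibrium is always unique for $N\le5$, while some liabilities give several equilibria for each $N\ge11$.

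\subsection{Multiple populations}

Let $\Theta$ have nonnegative entries. If its spectral radius is less than one, then $a^\top=c\,w^\top\sum_{j\ge0}\Theta^j$ has entries of one strict sign. The same is true, by the Perron--Frobenius theorem, if $\Theta$ is irreducible with spectral radius one. In both cases Assumption~\ref{as-net} holds for every band, and $\chi=1$.

The second two-population example in \cite[Section 4.2]{Fujii} has equal mean risk tolerances $\tau_1=\tau_2$ and
\[
\Theta=\begin{pmatrix}\alpha&0.1\\0&\alpha\end{pmatrix},\qquad w=\bigl(\tfrac12,\tfrac12\bigr)^\top .
\]
The resolvent has a double pole at $\alpha=1$, which the continuity theorem of \cite{Fujii} does not cover. We find $a=\frac12(1-\alpha,\,1.1-\alpha)^\top$ and $D=\tau_1(1.05-\alpha)$. The exponential equilibrium is therefore analytic across $\alpha=1$, and the only degenerate value is $\alpha=1.05$. For the band $\tau^\pm=(1\pm\vep)\tau_1$, equilibria exist for all data if and only if $|\alpha-1.05|>0.05\,\vep$.

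\section{Concluding remarks}
\label{sec-conclusion}

For utilities with risk aversion bounded above and away from zero, existence and stability of the MC-MFE rest on a single determinant condition and do not require exponential utility. Uniqueness is more delicate. It survives if unhedgeable news arrives only at maturity. Otherwise a wealth effect can grow by the factor $\rho$ in each period, and the critical number of periods is $\log_\rho(1/\vep)$ up to an additive constant. Our results do not cover utilities on a half-line, such as power utility, or trees with more than $d+1$ branches. It would also be useful to find conditions on the liabilities that give uniqueness uniformly in $N$ when news arrives in every period.

\end{document}
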